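# Sharp limits to improving on truncated kernel ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated kernel ridge regression (TKRR) keeps an initial segment of the eigenvectors of the kernel matrix. This is wasteful when the target is aligned with a band in the middle of the spectrum: in a fixed design, the mean squared error (MSE) can then be reduced by a factor as large as the sample size $n$. We determine how much of this gain survives under Gaussian random design. We find, up to universal constants, the minimax MSE over all algorithms that see the kernel matrix and the responses. The formula holds for every spectrum, alignment profile, noise level and sample size. It implies that no such algorithm improves on TKRR by more than a factor of order $\sqrt n$, or $n^{1/3}$ for power-law eigenvalues. Both factors are attained by bandlimited targets. For power-law eigenvalues and a bandlimited target at least as strong as the noise, TKRR is optimal up to a constant, however narrow the band.

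## 1 Introduction

The accuracy of a kernel method depends on how the target is distributed over the spectrum of the kernel. Amini, Baumgartner and Feng [1] measure this by the *target alignment (TA) scores*, the coordinates of the target in the eigenbasis of the kernel matrix. Working in a fixed design, they show that TKRR has a faster rate than full kernel ridge regression when the scores decay quickly.

They also study targets whose scores occupy a band $\ell+1,\dots,\ell+b$. Here their results point to a weakness of TKRR. It must fit $\ell$ coordinates of pure noise before it reaches the signal, and so pays a variance of $\sigma^2(\ell+b)/n$. Projecting onto the band costs only $\sigma^2b/n$.

In this paper we ask how far TKRR can be improved when the covariates are random and alignment is imposed on the population eigenfunctions. Sampling then spreads each population coefficient over many TA scores. We show that no processing of the kernel matrix and the responses can undo this spreading, and we compute its cost.

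**Our main contributions**

(i) We give a formula, up to universal constants, for the minimax MSE of arbitrary kernel methods, linear or not, and a second formula for optimally tuned TKRR (Theorem 1). Neither requires an eigengap, a source condition or a bound on the signal-to-noise ratio.

(ii) We evaluate both formulas for bandlimited targets. At signal-to-noise ratio one, the cost $(\ell+b)/n$ paid by TKRR is unavoidable (Proposition 2).

(iii) We show that if TKRR has MSE $\sigma^2x$, then every kernel method has minimax MSE at least of order $\sigma^2x^2$, and $\sigma^2x^{3/2}$ for power-law eigenvalues. We construct examples attaining the resulting limits at every level $x\in[1/n,1]$ (Theorem 2).

**Related work.** Spectral truncation is known to be minimax optimal under source conditions [4, 7]. Huang et al. [10] prove optimality in sequence models over all targets with a given effective span dimension. These classes contain every sufficiently small target supported on the leading coordinates, so they cannot distinguish a narrow band from a wide one.

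The closest instance-wise result is by Kim et al. [11]. For Gaussian design and bounded signal-to-noise ratio, they show that principal component regression is within a constant of every *monotone* spectral filter in prediction error. A band projection is not monotone. Filters without monotonicity have been studied asymptotically, for power-law targets in [18] and in the proportional regime in [14, 17]. We compare TKRR with every function of the kernel matrix and the responses, in finite samples. Lower bounds for such rotation-invariant learners on particular problems are classical [15]. To our knowledge, the formula in (i) and the limits in (iii) are new.

Our proofs borrow several ideas. Theorem 1(a) is a random-design counterpart of the hyperrectangle theorem of Donoho, Liu and MacGibbon [9]. The lower bound adapts Wahl's van Trees inequality on the orthogonal group [19] from principal subspaces to regression; a Cramér–Rao argument also appears in [11]. The Cauchy-like shape of eigenvector overlaps is known in random matrix limits [5, 13]. Lemma 3 is a finite-sample form of the exact separation theorem of Bai and Silverstein [2], proved by a variant of the barrier method [3, 16].

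## 2 Kernel methods under random design

Consider the model
$$y_a=f^*(x_a)+w_a,\qquad a=1,\dots,n,$$
where the $x_a$ are i.i.d. and $w\sim N(0,\sigma^2I_n)$ is independent of them, with $\sigma>0$. The kernel and the target are
$$\mathbb K(x,x')=\sum_{j\ge1}\lambda_je_j(x)e_j(x'),\qquad f^*=\sum_{j\ge1}\theta_je_j,$$
with $\lambda_1\ge\lambda_2\ge\dots>0$ summable and $\theta\in\ell^2$. We use the Gaussian design of [6, 11, 18].

**Assumption 1.** The variables $e_j(x_a)$ are independent $N(0,1)$.

This holds for the linear kernel with centered Gaussian covariates in a Hilbert space. Put $z_j=(e_j(x_a))_{a\le n}$. The normalized kernel matrix and the vector of target values are
$$K=\frac1n\sum_j\lambda_jz_jz_j^T,\qquad f=\sum_j\theta_jz_j .$$

A *kernel method* is any measurable, possibly randomized, estimator $\delta=\delta(K,y)\in\mathbb R^n$. Examples include ridge regression, gradient and conjugate gradient methods, sketching, and thresholding of empirical scores, with any data-driven tuning. As in [1], we use the empirical loss,
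$$\operatorname{MSE}(\delta,\theta)=\tfrac1n\mathbb E\|\delta-f\|^2,$$
but the expectation now includes the design.

An *alignment profile* is a summable sequence $\tau_j\ge0$. Define
$$R^*=\inf_\delta\ \sup_{\theta:\ \theta_j^2\le\tau_j\ \forall j}\operatorname{MSE}(\delta,\theta).$$
The method may be tailored to $(\lambda_j)$, $\tau$ and $\sigma$. Given a target, we can take $\tau_j=\theta_j^2$. Then $R^*$ only asks a method to do well on that target and on those obtained by shrinking its coefficients or changing their signs.

**Notation.** Throughout, $\varepsilon=\sigma^2/n$ and $[r]=\{1,\dots,r\}$. Constants in $\lesssim$ and $\asymp$ are universal, except that they may depend on $\alpha$ when we assume $\lambda_j=j^{-\alpha}$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms.

## 3 Truncated kernel ridge regression

The law of $K$ has a density, so its eigenvalues $\mu_1>\dots>\mu_n>0$ are almost surely distinct. Let $u_i$ be the eigenvectors. For $J\subset\mathbb N$, let $P_J$ project onto the span of $\{u_i:i\in J,\ i\le n\}$. The fitted values of TKRR are
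$$\sum_{i\le r}\frac{\mu_i}{\mu_i+\lambda}u_iu_i^Ty,\qquad 0\le r\le n,\quad\lambda\ge0 .$$
Define $R_{\rm TKRR}$ like $R^*$, with the infimum restricted to these estimators. We allow $r$ and $\lambda$ to depend on $K$. Clearly $R^*\le R_{\rm TKRR}\le\sigma^2$.

Changing the sign of one $z_j$ does not change $K$. Hence, for any bounded matrix function $G$ of $K$, the cross terms vanish and
$$\operatorname{MSE}(Gy,\theta)=\sum_j\theta_j^2\,\tfrac1n\mathbb E\|(I_n-G)z_j\|^2+\varepsilon\,\mathbb E\|G\|_F^2. \tag{1}$$
In particular, $R_{\rm TKRR}$ is the optimally tuned risk at the single target $\theta_j=\sqrt{\tau_j}$.

If TKRR could truncate in the population basis, one would expect the risk
$$T=\min\Big\{\sigma^2,\ \min_{r\ge0}\Big(\varepsilon r+\sum_{j>r}\tau_j\Big)\Big\}.$$
The next section identifies what must be added to $T$.

## 4 Target alignment

Let $d_{ij}=|\lambda_j/\lambda_i-1|$. As a function of $i$, it is nonincreasing for $i\le j$ and nondecreasing for $i\ge j$. For $g>0$ put
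$$F_j(g)=\frac1n\sum_{i\ge1}\frac1{d_{ij}^2+g^2}.$$
This function decreases continuously from $\infty$ to $0$, so $F_j(\eta_j)=1$ for a unique $\eta_j>0$.

**Definition 1.** The *smoothed alignment spectrum* of $\tau$ is
$$s_i=\sum_jp_{ij}\tau_j,\qquad\text{where}\quad p_{ij}=\frac1{n(d_{ij}^2+\eta_j^2)} .$$

Since $\sum_ip_{ij}=1$, smoothing preserves the total mass of $\tau$. Set
$$\Psi=\min\Big\{\sigma^2,\ \sum_{i\ge1}\min(\varepsilon,s_i)\Big\}.$$

**Theorem 1 (Optimal MSE).** Under Assumption 1, the following hold for all $(\lambda_j)$, $\tau$, $\sigma$ and $n$.

(a) $\Psi/27\le R^*\lesssim\Psi$. The upper bound is attained by $P_Jy$ with $J=\{i:s_i>\varepsilon\}$ if $\Psi\le\sigma^2/100$, and by $y$ otherwise.

(b) $R_{\rm TKRR}\asymp\Psi+T$. The upper bound is attained with $\lambda=0$ and a deterministic $r$.

Thus a projection onto a deterministic union of bands is always optimal up to a constant. TKRR is optimal exactly when $T\lesssim\Psi$.

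The same quantity governs prediction. Regard $x_n$ as a test point. Let $R^*_{\rm pred}$ be the minimax mean squared error, over the same targets, for estimating $f^*(x_n)$ from $K$ and $y_1,\dots,y_{n-1}$.

**Proposition 1.** We have $R^*_{\rm pred}\ge\Psi/27$. If $\Psi\le\sigma^2/100$, then $R^*_{\rm pred}\asymp\Psi$.

### 4.1 Bandlimited alignment

The population version of the bandlimited model of [1] is
$$\tau_j=\tfrac1b1\{\ell<j\le L\},\qquad L=\ell+b. \tag{2}$$
The signal has total power one.

**Proposition 2.** Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $\tau$ be given by (2).

(a) If $\sigma\le1$, then $R^*\asymp R_{\rm TKRR}\asymp\min\{\sigma^2,\ \sigma^{2-1/\alpha}L/n\}$.

(b) If $\sigma\ge1$, then
$$R^*\asymp\min\Big\{1,\frac{\sigma^2b+\sigma L}n\Big\},\qquad R_{\rm TKRR}\asymp\min\Big\{1,\frac{\sigma^2L}n\Big\}.$$

In part (a), only the right end of the band matters. In part (b), the term $\sigma L/n$ is the price of random design. It dominates the fixed-design cost $\sigma^2b/n$ until $\sigma$ reaches $L/b$.

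### 4.2 General alignment

We now compare TKRR with the best kernel method for an arbitrary profile.

**Theorem 2.** Let $x=R_{\rm TKRR}/\sigma^2\in[0,1]$.

(a) For every spectrum and profile,
$$R^*/\sigma^2\gtrsim x^2+\min(x,1/n),\qquad\text{and hence}\qquad R_{\rm TKRR}\lesssim\sqrt n\,R^*.$$

(b) If $\lambda_j=j^{-\alpha}$ with $\alpha>1$, then for every profile,
$$R^*/\sigma^2\gtrsim x^{3/2}+\min(x,1/n),\qquad\text{and hence}\qquad R_{\rm TKRR}\lesssim n^{1/3}R^*.$$

(c) Both bounds are sharp. Let $L\in[n]$, $\tau_j=1\{j=L\}$ and $\sigma^2=n/L$. For $\lambda_j=j^{-\alpha}$, we have $x\asymp L/n$ and $R^*/\sigma^2\asymp x^{3/2}+1/n$. If the eigenvalues before $\lambda_L$ are doubled and those after it are halved, then $x\asymp L/n$ and $R^*/\sigma^2\asymp x^2+1/n$.

(d) If $\tau$ is nonincreasing, then $R_{\rm TKRR}\asymp R^*$ for every spectrum.

Taking $L\asymp n^{1/3}$ and $L\asymp\sqrt n$ in the two examples gives the largest possible gains:

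| Setting | Largest order of $R_{\rm TKRR}/R^*$ |
|---|---|
| Fixed design, arbitrary TA scores | $n$ |
| Gaussian design, arbitrary eigenvalues | $n^{1/2}$ |
| Gaussian design, $\lambda_j=j^{-\alpha}$ | $n^{1/3}$ |
| Gaussian design, nonincreasing profile | $1$ |

The first row is attained with $\sigma=1$ and a single unit score at index $n$. The last row includes the polynomial profiles $\tau_j=j^{-2\gamma\alpha-1}$ of [1], for all $\gamma>0$ and all noise levels. The $\sqrt n$ example has $\lambda_j\asymp j^{-\alpha}$, so the limit depends on the spacing of the eigenvalues as well as on their decay.

## 5 Conclusion

Under Gaussian design, the difficulty of a regression problem for kernel methods is determined by its smoothed alignment spectrum. Replacing the initial segment used by TKRR with a union of bands achieves the optimal MSE up to a constant. The resulting gain can be polynomial in $n$, but is never of larger order than $\sqrt n$.

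**Limitations and extensions.** The proofs use Gaussian features, and we make no claim for other designs. The lower bound does not cover procedures that know the eigenfunctions $e_j$ or have additional unlabeled data. Our results on TKRR concern the empirical loss; Proposition 1 transfers only the formula for $R^*$ to prediction. The optimal bands depend on $\tau$. However, by the oracle inequality of [8], soft thresholding in the basis $(u_i)$ has MSE at most $2\log n+1$ times the sum of $\varepsilon$ and the MSE of any $P_Jy$. The gains in Theorem 2(c) are therefore achievable up to a logarithm knowing only $\sigma$.

## 6 Proofs

This section proves Theorem 1, using one random matrix lemma from Appendix A. The other results are proved in Appendix B.

### 6.1 Lower bound in part (a)

Fix $N$ and let $Z=(z_1,\dots,z_N)$. We put a prior on the admissible $\theta$ and construct a random vector $H$ satisfying
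$$\mathbb E[H\mid K,y]=0,\qquad\mathbb E\langle f,H\rangle=nB,\qquad\mathbb E\|H\|^2\le n(cB+B^2/\sigma^2). \tag{3}$$
Any kernel method of finite risk then has $nB=\mathbb E\langle f-\delta,H\rangle$. Cauchy–Schwarz gives
$$R^*\ge\frac{\min(B,\sigma^2)}{c+1}. \tag{4}$$

We will use one Gaussian moment formula. For a deterministic $N\times N$ matrix $M$, summing over diagonal and off-diagonal entries gives
$$\mathbb E\|ZMZ^T\|_F^2=n(\operatorname{tr}M)^2+n^2\|M\|_F^2+n\operatorname{tr}M^2.$$
Consequently,
$$\mathbb E\|\sigma^{-2}ZMZ^Tw\|^2\le n\big[(\operatorname{tr}M)^2/\sigma^2+2\|M\|_F^2/\varepsilon\big]. \tag{5}$$

**Step 1: varying the coefficients.** For $i\le N$ let $\beta_i=\min(\varepsilon,\tau_i)$, and put $B_0=\sum_{i\le N}\beta_i$. When $\beta_i>0$, draw $\theta_i$ independently from the density
$$\varphi_i(t)=\beta_i^{-1/2}\cos^2\big(\pi t/(2\sqrt{\beta_i})\big),\qquad |t|\le\sqrt{\beta_i},$$
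whose Fisher information is $\pi^2/\beta_i$. Set all other coefficients to zero, and let
$$H=\sum_{i\le N:\ \beta_i>0}\beta_i\Big(-\frac{\varphi_i'}{\varphi_i}(\theta_i)-\frac{\langle w,z_i\rangle}{\sigma^2}\Big)z_i .$$
The bracket is minus the $\theta_i$-derivative of the joint log density. It therefore has mean zero given the design and $y$. Integration by parts gives $\mathbb E\langle f,H\rangle=nB_0$. By (5) with $M=\operatorname{diag}(\beta_i)$, condition (3) holds with $c=12>\pi^2+2$. Letting $N\to\infty$ in (4),
$$13R^*\ge\min\Big\{\sigma^2,\sum_i\min(\varepsilon,\tau_i)\Big\}. \tag{6}$$

**Step 2: rotating the features.** Now let $\theta_j=\pm\sqrt{\tau_j}$ with independent uniform signs. For distinct $i,j\le N$, put $\rho_{ij}=\lambda_j/\lambda_i$ and consider the vector field
$$\mathcal D_{ij}=z_i\cdot\nabla_{z_j}-\rho_{ij}\,z_j\cdot\nabla_{z_i}.$$
Its flow preserves Lebesgue measure. It also preserves $\lambda_iz_iz_i^T+\lambda_jz_jz_j^T$, and hence $K$.

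Condition on $\theta$ and $(z_k)_{k>N}$. The density of $(Z,y)$ is $\phi\propto\exp(-\|Z\|_F^2/2-\|y-f\|^2/2\sigma^2)$. For bounded measurable $\delta$, changing variables along the flow and differentiating gives
$$\int\langle\delta(K,y),\mathcal D_{ij}(\phi z_i)\rangle\,dZ\,dy=0.$$
Thus $H_{ij}=-\mathcal D_{ij}(\phi z_i)/\phi$ has mean zero given $(K,y,\theta)$. Explicitly,
$$H_{ij}=z_j+(1-\rho_{ij})(z_iz_i^T-I_n)z_j-\sigma^{-2}\langle w,\theta_jz_i-\rho_{ij}\theta_iz_j\rangle z_i ,$$
and $\mathbb E[\langle f,H_{ij}\rangle\mid\theta]=n\theta_j$.

For the rest of this step, all indices are at most $N$. Let $s_i'=\sum_{j\ne i}p_{ij}\tau_j$ and $c_i=1\{\tau_i\le\varepsilon\}\min(1,\varepsilon/s_i')$. Define
$$B_1=\sum_ic_is_i',\qquad H=\sum_{i\ne j}c_ip_{ij}\theta_jH_{ij}.$$
The first two conditions in (3) hold with $B=B_1$. Write $H=H'-\sigma^{-2}ZMZ^Tw$, where $H'$ does not involve $w$ and
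$$M_{ii}=c_is_i',\qquad M_{ij}=-c_ip_{ij}\rho_{ij}\theta_i\theta_j .$$
These two parts of $H$ are orthogonal in $L^2$.

In $H'$, terms with different $j$ are orthogonal because of the random signs. For fixed $j$, the vectors $z_j$ and $(z_iz_i^T-I_n)z_j$, $i\ne j$, are orthogonal in $L^2$, with squared norms $n$ and $n(n+1)$. Using $\sum_ip_{ij}\le1$ and $p_{ij}d_{ij}^2\le1/n$,
$$\mathbb E\|H'\|^2=\sum_j\tau_j\Big[n\Big(\sum_{i\ne j}c_ip_{ij}\Big)^2+n(n+1)\sum_{i\ne j}c_i^2p_{ij}^2d_{ij}^2\Big]\le3nB_1 .$$

Next, $\operatorname{tr}M=B_1$ and $0\le M_{ii}\le\varepsilon$. Also $p_{ij}\rho_{ij}^2\le2p_{ij}(1+d_{ij}^2)\le4$. Therefore
$$\|M\|_F^2\le\varepsilon B_1+4\sum_ic_i^2\tau_is_i'\le5\varepsilon B_1.$$
By (5), condition (3) holds with $c=13$. Hence $14R^*\ge\min(B_1,\sigma^2)$.

Finally, $\min(\varepsilon,\sum_{j\le N}p_{ij}\tau_j)\le\beta_i+c_is_i'$ for each $i\le N$. Sum over $i$, combine with (6), and let $N\to\infty$. This gives $\Psi\le27R^*$. ∎

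### 6.2 Upper bounds in parts (a) and (b)

The following lemma bounds how much of $z_j$ falls on distant eigenvectors.

**Lemma 1.** Let $j\ge1$, $g>0$ and $\mathcal N=\{k:d_{kj}<g\}$. If $|\mathcal N|\le n/100$, then
$$\tfrac1n\mathbb E\|(I_n-P_{\mathcal N})z_j\|^2\lesssim F_j(g).$$

We use it to control any union of bands.

**Lemma 2.** Suppose that $|J|\le n/100$ and $s_i\le\varepsilon$ for all $i\notin J$. If $\theta_j^2\le\tau_j$ for all $j$, then
$$\operatorname{MSE}(P_Jy,\theta)\lesssim\varepsilon|J|+\sum_{i\notin J}s_i .$$

*Proof.* Let $g_j=\min_{i\notin J}d_{ij}$, so that $\{k:d_{kj}<g_j\}\subset J$. Apply Lemma 1 when $g_j>\eta_j$, and the trivial bound $1=F_j(\eta_j)$ otherwise. We obtain
$$\tfrac1n\mathbb E\|(I_n-P_J)z_j\|^2\lesssim\sum_k\frac1{n\,(d_{kj}^2+\max(g_j,\eta_j)^2)}. \tag{7}$$
For $k\notin J$, the $k$th term is at most $p_{kj}$.

For $k\in J$, let $k_-<k<k_+$ be the nearest indices outside $J$. If $k_-$ does not exist, omit it below. We have
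$$\max(d_{kj},g_j)\ge\min(d_{k_-j},d_{k_+j}).$$
Indeed, if $j$ lies between $k_-$ and $k_+$, the right side equals $g_j$. If $j\le k_-$, then $d_{kj}\ge d_{k_-j}$. If $j\ge k_+$, then $d_{kj}\ge d_{k_+j}$.

So the $k$th term of (7) is at most $2(p_{k_-j}+p_{k_+j})$. After multiplying by $\tau_j$ and summing over $j$, each $k\in J$ contributes at most $2(s_{k_-}+s_{k_+})\le4\varepsilon$. The claim follows from (1). ∎

**Part (a).** If $\Psi>\sigma^2/100$, the estimator $y$ suffices. Otherwise let $J=\{i:s_i>\varepsilon\}$. Then $\Psi=\varepsilon|J|+\sum_{i\notin J}s_i$ and $|J|\le n/100$, so Lemma 2 applies.

**Part (b).** If $\Psi+T>\sigma^2/100$, take $r=n$ and $\lambda=0$. Otherwise let $r_0$ attain the minimum in $T$, keep the same $J$, and put $r=r_0+|J|$. Then $\varepsilon r\le T+\Psi$, so $r\le n/100$.

Let $\bar s\le s$ be the smoothed spectrum of the profile $\tau_j1\{j\le r_0\}$. It is nonincreasing for $i>r_0$. Therefore $\bar s_i\le\varepsilon$ for $i>r$, since otherwise $J$ would contain $r_0+1,\dots,r+1$. By Lemma 2, the risk of $P_{[r]}y$ for this profile is $\lesssim\varepsilon r+\Psi$. By (1), the remaining coefficients add at most $\sum_{j>r_0}\tau_j\le T$. ∎

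### 6.3 Lower bound in part (b)

Since $R_{\rm TKRR}\ge R^*\gtrsim\Psi$, it remains to prove $R_{\rm TKRR}\gtrsim T$. We first show that, for $r\le n$,
$$\tfrac1n\mathbb E\|P_{[r]}z_j\|^2\le\frac{5r}{\min(j,n)}. \tag{8}$$

For $k<j$, let $K'$ be obtained from $K$ by exchanging $z_k$ and $z_j$. It has the same law as $K$. Ky Fan's maximum principle gives $\mathbb E\operatorname{tr}[P_{[r]}(K-K')]\ge0$, that is,
$$(\lambda_k-\lambda_j)\big(\mathbb E\|P_{[r]}z_k\|^2-\mathbb E\|P_{[r]}z_j\|^2\big)\ge0 .$$
When $\lambda_k=\lambda_j$, the two expectations agree by symmetry. So $\mathbb E\|P_{[r]}z_j\|^2$ is nonincreasing in $j$. With $m=\min(j,n)$, the standard bound on the norm of a Gaussian matrix gives
$$m\,\mathbb E\|P_{[r]}z_j\|^2\le r\,\mathbb E\|(z_1,\dots,z_m)\|^2\le r\big((\sqrt n+\sqrt m)^2+1\big)\le5rn .$$
This proves (8).

Now take any TKRR rule, with risk $R$ at $\theta_j=\sqrt{\tau_j}$. Its weights on $u_1,\dots,u_n$ are nonincreasing. Let $\hat r$ count the weights above $1/2$. By (1),
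$$\varepsilon\,\mathbb E\hat r\le4R,\qquad\sum_j\tau_j\,\tfrac1n\mathbb E\|(I_n-P_{[\hat r]})z_j\|^2\le4R .$$
Put $r=\lfloor400R/\varepsilon\rfloor$, so that $\mathbb P(\hat r>r)\le1/100$. If $20r>n$, then $R\gtrsim\sigma^2\ge T$. Otherwise, (8) and Cauchy–Schwarz give, for $j>20r$,
$$\tfrac1n\mathbb E\|P_{[\hat r]}z_j\|^2\le\tfrac14+\tfrac{\sqrt3}{10}<\tfrac12 .$$
Hence $\sum_{j>20r}\tau_j\le8R$, and $T\le20r\varepsilon+8R\lesssim R$. ∎

## References

[1] A. A. Amini, R. Baumgartner and D. Feng. Target alignment in truncated kernel ridge regression. *NeurIPS*, 2022. arXiv:2206.14255.

[2] Z. D. Bai and J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27, 1999.

[3] J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.

[4] G. Blanchard and N. Mücke. Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18, 2018.

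[5] J. Bun, J.-P. Bouchaud and M. Potters. Cleaning large correlation matrices: tools from random matrix theory. *Phys. Rep.* 666, 2017.

[6] H. Cui, B. Loureiro, F. Krzakala and L. Zdeborová. Generalization error rates in kernel regression: the crossover from the noiseless to noisy regime. *NeurIPS*, 2021.

[7] L. H. Dicker, D. P. Foster and D. Hsu. Kernel ridge vs. principal component regression: minimax bounds and adaptability of regularization operators. arXiv:1605.08839, 2016.

[8] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.

[9] D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1990.

[10] D. Huang, Z. Li, Y. Li and Q. Lin. Alignment-sensitive minimax rates for spectral algorithms with learned kernels. arXiv:2509.20294, 2025.

[11] J. Kim, H. Fu, P. Bartlett, J. D. Lee and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

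[12] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[13] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.

[14] T. Lu, G. J. Goodhill and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.

[15] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

[16] N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* 41, 2013.

[17] T. Stark, G. Köstenberger and N. Dörnemann. Beyond weak convergence of signed spectral measures: eigenvector overlaps and high-dimensional prediction risk. arXiv:2611.14836, 2026.

[18] M. Velikanov, M. Panov and D. Yarotsky. Generalization error of spectral algorithms. *ICLR*, 2024.

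[19] M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.

## Appendix A: Localization of the features

### A.1 A resolvent estimate

On symmetric matrices, define the Hilbert norm $\|X\|_\circ^2=\|X\|_F^2+(\operatorname{tr}X)^2$. It satisfies $\|X\|_\circ\le\sqrt2\|X\|_*$.

**Lemma 3.** Let $k$ range over a finite set of indices, and let $\omega>0$ differ from each $\lambda_k$ in that set. Put
$$M=\frac1n\sum_k\lambda_kz_kz_k^T,\qquad a_k=\frac{\lambda_k}{\omega-\lambda_k},$$
$$D(\omega)=\frac1n\sum_ka_k^2,\qquad\zeta(\omega)=\omega\Big(1+\frac1n\sum_ka_k\Big).$$
There is an event $\mathcal E$, determined by these $z_k$, with $\mathbb P(\mathcal E^c)\lesssim D(\omega)$ and the following properties.

(a) On $\mathcal E$, the matrix $A=\omega(\zeta(\omega)I_n-M)^{-1}$ exists and has exactly $\#\{k:\lambda_k>\omega\}$ negative eigenvalues.

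(b) On $\mathcal E$, $\|A-I_n\|_\circ\le\sqrt n$. Moreover, $\mathbb E[1_{\mathcal E}\|A-I_n\|_\circ^2]\lesssim nD(\omega)$.

*Proof.* Write $D=D(\omega)$. If $D>1/16$, take $\mathcal E=\emptyset$. Otherwise $|a_k|\le\sqrt n/4$ for all $k$.

Start from $A=I_n$ and process the indices one at a time. At a step with $a=a_k$ and $z=z_k$, define
$$\tilde A=A\big(I_n+\tfrac anA\big)^{-1},\qquad q=\tfrac1nz^T\tilde Az,\qquad A_{\rm new}=\tilde A+\tfrac{a'}n\tilde Azz^T\tilde A .$$
Here $a'=a/(1-a(q-1))$ if $|a(q-1)|\le1/2$. Otherwise we set $a'=0$ and say that the step fails. The process is frozen after a failed step, or once $\|A_{\rm new}-I_n\|_\circ>\sqrt n$. Let $\mathcal E$ be the event that it is never frozen.

*One step.* Condition on the past and suppose the process is not frozen. Then $\|A\|_F\le2\sqrt n$, so $\|aA/n\|\le1/2$ and $\|\tilde A\|_F\le4\sqrt n$. Since $\tilde A-A=-\frac anA\tilde A$,
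$$\|\tilde A-A\|_*\le8|a|\le2\sqrt n,\qquad|\operatorname{tr}\tilde A-n|\le3\sqrt n .$$
It follows that
$$\mathbb E(q-1)^2=\frac{(\operatorname{tr}\tilde A-n)^2+2\|\tilde A\|_F^2}{n^2}\le\frac{41}n,\qquad\mathbb E\|\tilde Az\|^4\lesssim n^2 .$$
In particular, the step fails with probability $\lesssim a^2/n$.

Whether or not it fails, $|a'|\le2|a|$ and $|a'-a|\le2a^2|q-1|$. For $\Delta=A_{\rm new}-A$, this gives $\mathbb E\|\Delta\|_*^2\lesssim a^2$. In the mean of $\Delta$, the terms of first order in $a$ cancel:
$$\mathbb E\Delta=-\frac{a^2}{n^2}A\tilde A^2+\frac1n\mathbb E\big[(a'-a)\tilde Azz^T\tilde A\big].$$
Both terms have nuclear norm $\lesssim a^2/\sqrt n$, the second by Cauchy–Schwarz. Therefore
$$\mathbb E\|A_{\rm new}-I_n\|_\circ^2-\|A-I_n\|_\circ^2\le2\sqrt n\,\|\mathbb E\Delta\|_\circ+\mathbb E\|\Delta\|_\circ^2\lesssim a^2 .$$

*Summing over steps.* The final matrix satisfies $\mathbb E\|A-I_n\|_\circ^2\lesssim nD$. By Markov's inequality, the process is frozen because of its norm with probability $\lesssim D$. The failure probabilities also sum to $\lesssim D$.

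*Identifying $A$.* We have
$$1-\frac{\lambda_k}\omega q=\Big(1-\frac{\lambda_k}\omega\Big)\big(1-a(q-1)\big). \tag{9}$$
On $\mathcal E$, the Sherman–Morrison formula therefore gives
$$A_{\rm new}^{-1}=A^{-1}+\frac anI_n-\frac{\lambda_k}{n\omega}zz^T .$$
Summing shows that the final matrix is $\omega(\zeta(\omega)I_n-M)^{-1}$.

Passing from $A$ to $\tilde A$ preserves the signs of the eigenvalues. Subtracting the rank-one term from $\tilde A^{-1}$ creates either no new negative eigenvalue or exactly one. It multiplies the determinant by (9), which is negative exactly when $\lambda_k>\omega$. This proves the count in (a). ∎

### A.2 Proof of Lemma 1

Rescale so that $\lambda_j=1$, and write $F=F_j(g)$ and $Q=I_n-P_{\mathcal N}$. The quantity to be bounded is at most one, so we may assume $F\le1/16$.

We may also assume that the sum defining $K$ has finitely many terms. Indeed, truncating it only decreases $F$. The eigenprojections of the truncations converge almost surely, so dominated convergence applies.

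**Case 1: $g\le1/2$.** The set $\mathcal N$ is an interval $\{r+1,\dots,r+m\}$ containing $j$. We have $m\le2ng^2F\le n$, and $\lambda_k\le2$ for $k\in\mathcal N$.

Apply Lemma 3 to the indices outside $\mathcal N$. These satisfy $|\lambda_k-1|\ge g/(1+g)\ge g/2$. For $|\omega-1|\le g/4$, it follows that
$$D(\omega)\le\frac4n\sum_{k\notin\mathcal N}d_{kj}^{-2}\le8F,\qquad\zeta'(\omega)=1-D(\omega)\ge\tfrac12 .$$
Let $\mathcal E$ be the intersection of the events for $\omega=1-g/4$, $1$ and $1+g/4$. It is independent of $(z_k)_{k\in\mathcal N}$, and $\mathbb P(\mathcal E^c)\lesssim F$. Thus $\mathcal E^c$ contributes $\lesssim F$.

Put $\zeta=\zeta(1)$. On $\mathcal E$, Lemma 3(a) shows that $M$ has $r$ eigenvalues above $\zeta+g/8$, and that all the others are below $\zeta-g/8$. The matrix $K-M$ is positive semidefinite of rank at most $m$. By Weyl's inequalities, $|\mu_i-\zeta|\ge g/8$ for every $i\le n$ outside $\mathcal N$. With $A=(\zeta I_n-M)^{-1}$, we get
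$$\|Qz_j\|\le\|(A-I_n)z_j\|+\frac8g\|(K-\zeta I_n)Az_j\| . \tag{10}$$

By Lemma 3(b), the first term has second moment $\lesssim nF$ on $\mathcal E$. For the second term,
$$(K-\zeta I_n)Az_j=\Big(\frac{z_j^TAz_j}n-1\Big)z_j+\frac1n\sum_{k\in\mathcal N\setminus\{j\}}\lambda_kz_kz_k^TAz_j .$$
Condition on the columns outside $\mathcal N$. Since $\|A-I_n\|_\circ\le\sqrt n$, the Gaussian quadratic form $z_j^TAz_j/n-1$ has $L^4$ norm $\lesssim n^{-1/2}$. So the first summand has second moment $\lesssim1$. The second summand has second moment
$$\frac{\|A\|_F^2}{n^2}\Big[\Big(\sum_{k\in\mathcal N\setminus\{j\}}\lambda_k\Big)^2+(n+1)\sum_{k\in\mathcal N\setminus\{j\}}\lambda_k^2\Big]\lesssim m .$$
By (10), $\frac1n\mathbb E\|Qz_j\|^2\lesssim F+m/(ng^2)\lesssim F$.

**Case 2: $1/2<g<127$.** Use Case 1 at $g=1/2$, which shrinks $\mathcal N$, together with $F_j(1/2)\le254^2F_j(g)$.

**Case 3: $g\ge127$.** Put $t=1/(1+g)\le1/128$. Now $\mathcal N=\{k:\lambda_k>t\}=[r]$, with $j\le r\le n/100$. Define
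$$\bar\lambda=\frac1n\sum_{k>r}\lambda_k,\qquad W=\frac1n\sum_{k>r}\lambda_k(z_kz_k^T-I_n),$$
$$V=\sum_{k>r}\lambda_k^2,\qquad\kappa=t+\sqrt{V/n}.$$
The definition of $F$ gives $F\ge(rt^2+V)/(2n)$. Hence
$$V/n\le2F,\qquad r\kappa^2/n\le4F . \tag{11}$$
If $\kappa>1/64$, then $V/n>128^{-2}$, so $F\gtrsim1$ and there is nothing to prove. Assume $\kappa\le1/64$.

By [12, Lemma 1], for independent standard normals $\gamma_k$ and any $x>0$,
$$\mathbb P\Big(\Big|\sum_{k>r}\lambda_k(\gamma_k^2-1)\Big|>2\sqrt{Vx}+2tx\Big)\le2e^{-x}.$$
Apply this with $x=4nh$ on a $1/4$-net of the unit sphere of size at most $9^n$. We obtain
$$\mathbb P(\|W\|>16h\kappa)\le e^{-nh},\qquad h\ge1.$$
Consequently,
$$\mathbb E\|W\|^2\lesssim\kappa^2,\qquad\mathbb P(\|W\|>1/4)\le e^{-n/(64\kappa)}\lesssim\kappa^2/n . \tag{12}$$

Weyl's inequalities give $|\mu_i-\bar\lambda|\le\|W\|$ for $r<i\le n$. Let $v$ be the component of $z_j$ orthogonal to $\{z_k:k\le r,\ k\ne j\}$, and put $\chi=\|v\|^2\sim\chi^2_{n-r+1}$. Then $(K-\bar\lambda I_n)v=(\chi/n)z_j+Wv$. Applying $Q$,
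$$\frac\chi n\|Qz_j\|\le\|W\|\,\|Qv\|+\|Wv\| . \tag{13}$$
The matrix $W$ is independent of $z_1,\dots,z_r$. We bound the contributions of three events to $\frac1n\mathbb E\|Qz_j\|^2$.

- Suppose $\chi\ge n/2$ and $\|W\|\le1/4$. Using $\|Qv\|\le\|Qz_j\|+\|z_j-v\|$ in (13) gives $\|Qz_j\|\le4(\|W\|\|z_j-v\|+\|Wv\|)$. We have $\mathbb E\|z_j-v\|^2=r-1$ and $\mathbb E\|Wv\|^2\le\mathbb E\|W\|_F^2\le2V$. The contribution is $\lesssim(r\kappa^2+V)/n$.
- The event $\|W\|>1/4$ contributes at most its probability, which is $\lesssim\kappa^2/n$ by (12).
- Suppose $\chi<n/2$. Then (13) gives $\frac1n\|Qz_j\|^2\le4\|W\|^2n/\chi$. Since $n\ge100$ and $r\le n/100$, we have $\mathbb E(n/\chi)^2\lesssim1$ and $\mathbb P(\chi<n/2)\lesssim n^{-2}$. By Cauchy–Schwarz, the contribution is $\lesssim\kappa^2/n$.

By (11), each contribution is $\lesssim F$. ∎

## Appendix B: Remaining proofs

**Proof of Proposition 1.** Apply a predictor to each sample point in turn, using the other $n-1$ responses. The result is a kernel method whose MSE equals the prediction error. Hence $R^*_{\rm pred}\ge R^*\ge\Psi/27$.

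For the upper bound, take $J$ from Theorem 1(a). Let $Q=I_n-P_J$ and $m=\operatorname{rank}P_J\le n/100$. If $m=0$, predict zero, which has the same risk as $P_Jy$. Otherwise predict $-\sum_{a<n}Q_{na}y_a/Q_{nn}$. Since $\sum_{a<n}Q_{na}^2=Q_{nn}-Q_{nn}^2$, its error is
$$\mathbb E\frac{(Qf)_n^2}{Q_{nn}^2}+\sigma^2\,\mathbb E\Big(\frac1{Q_{nn}}-1\Big).$$
The law of $(K,f)$ is invariant under rotations of $\mathbb R^n$. We may therefore replace the $n$th coordinate vector by an independent uniform unit vector $v$. Then $\|Qv\|^2\sim\mathrm{Beta}(\frac{n-m}2,\frac m2)$, and the direction of $Qv$ is uniform in the range of $Q$, independently of its length. The error equals
$$\frac{n-2}{n-m-2}\cdot\frac{\mathbb E\|Qf\|^2}{n-m}+\frac{\sigma^2m}{n-m-2}\lesssim\operatorname{MSE}(P_Jy,\theta)\lesssim\Psi.\qquad∎$$

The last two proofs share one observation. If $\Psi<\sigma^2$ and $J=\{i:s_i>\varepsilon\}$, then
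$$\Psi=\varepsilon|J|+\sum_j\tau_jo_j,\qquad o_j=\sum_{i\notin J}p_{ij}. \tag{14}$$

**Lemma 4.** Let $m\ge\max(1,|J|)$ be an integer. If at least $2m$ indices $i$ satisfy $d_{ij}\le g$, then $o_j\ge\frac13\min\{1,m/(ng^2)\}$.

*Proof.* At least $m$ of these indices lie outside $J$. If $\eta_j\ge g$, each has $p_{ij}\ge\frac12\max_kp_{kj}$, so $o_j\ge\frac12(1-o_j)$. If $\eta_j<g$, each has $p_{ij}\ge1/(2ng^2)$. ∎

**Proof of Proposition 2.** The function $\varepsilon r+\sum_{j>r}\tau_j$ increases on $[0,\ell]$, is linear on $[\ell,L]$, and increases afterwards. So $T=\min(\sigma^2,1,\varepsilon L)$. By Theorem 1, it suffices to show that $\Psi$ has the order claimed for $R^*$.

*Upper bounds.* We have $\Psi\le\min(\sigma^2,1)$ and $d_{ij}=|(i/j)^\alpha-1|\ge|i-j|/j$. An index at distance $k\ge1$ from the band thus has $s_i\le L^2/(nk^2)$. Hence
$$\Psi\le\varepsilon b+2\sum_{k\ge1}\min\Big(\varepsilon,\frac{L^2}{nk^2}\Big)\le\frac{\sigma^2b+4\sigma L}n .$$
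For $i\ge2L$ we also have $s_i\le4(L/i)^{2\alpha}/n$. When $\sigma\le1$, splitting the sum in $\Psi$ at $i=\lceil2L\sigma^{-1/\alpha}\rceil$ gives $\Psi\lesssim\sigma^{2-1/\alpha}L/n$.

*Lower bounds.* We may assume $\Psi<\sigma^2$. At least half the mass of $\tau$ lies on $j\ge L/2$. For such $j$ and any integer $m\ge1$, the indices $j\le i<j+2m$ satisfy
$$d_{ij}\le g_m:=(1+4m/L)^\alpha-1.$$
Either $|J|>m$ or Lemma 4 applies. In both cases (14) gives
$$\Psi\gtrsim\min\{1,\ \varepsilon m,\ m/(ng_m^2)\}.$$

For $\sigma\le1$, take $m=\lceil L\sigma^{-1/\alpha}\rceil$. Then $g_m\lesssim1/\sigma$, which proves (a).

For $1\le\sigma\le L$, take $m=\lceil L/\sigma\rceil$. Again $g_m\lesssim1/\sigma$, so $\Psi\gtrsim\min(1,\sigma L/n)$. For every $\sigma\ge1$, Theorem 1(a) and (6) give $\Psi\gtrsim\min(1,\sigma^2b/n)$. This bound also covers $\sigma>L$, where $\sigma L\le\sigma^2b$. This proves (b). ∎

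**Proof of Theorem 2.** Put $\psi=\Psi/\sigma^2\asymp R^*/\sigma^2$.

*Parts (a) and (b).* If $\psi=1$, the claims follow from $x\le1$. If $\psi<1/n$, then every $s_i<\varepsilon$. In that case $\Psi=\sum_j\tau_j\ge R_{\rm TKRR}$, by the choice $r=0$, and the claims again follow.

So assume $1/n\le\psi<1$. Then (14) holds and $|J|\le n\psi$. By Theorem 1(b), it suffices to show $T\lesssim\sigma^2\psi^{1/2}$ for (a) and $T\lesssim\sigma^2\psi^{2/3}$ for (b).

For (a), take $m=\lceil n\psi^{1/2}\rceil$. For $j>2m$, all $i\le j$ satisfy $d_{ij}\le1$. Lemma 4 gives $o_j\ge\psi^{1/2}/3$. By (14),
$$T\le2m\varepsilon+\sum_{j>2m}\tau_j\le2m\varepsilon+3\Psi\psi^{-1/2}\lesssim\sigma^2\psi^{1/2}.$$

For (b), take $m=\lceil n\psi\rceil$ and $r=\lceil4n\psi^{2/3}\rceil\ge2m$. For $j>r$ and $j-2m<i\le j$,
$$d_{ij}=1-(i/j)^\alpha\le2\alpha m/r.$$
Lemma 4 gives $o_j\gtrsim\min\{1,r^2/(nm)\}\gtrsim\psi^{1/3}$. By (14),
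$$T\le\varepsilon r+\sum_{j>r}\tau_j\lesssim\sigma^2\psi^{2/3}+\Psi\psi^{-1/3}\lesssim\sigma^2\psi^{2/3}.$$

The bounds on $R_{\rm TKRR}/R^*$ follow by separating the cases $x\le n^{-1/2}$ and $x>n^{-1/2}$ in (a), and likewise at $n^{-2/3}$ in (b).

*Part (c).* Here $\varepsilon=1/L$ and $\sigma\ge1$, so $T=1$ and $\Psi\le1$ for either spectrum. Thus $R_{\rm TKRR}\asymp1$ and $x\asymp L/n$.

For $\lambda_j=j^{-\alpha}$, Proposition 2(b) with $b=1$ gives $R^*/\sigma^2\lesssim1/n+(L/n)^{3/2}$.

For the modified spectrum, $d_{iL}\ge1/2$ when $i<L$, and $d_{iL}\ge i/L$ when $i>L$. Hence $\sum_{i\ne L}s_i\le5L/n$, and
$$R^*/\sigma^2\lesssim\frac{\varepsilon+5L/n}{\sigma^2}=\frac1n+5\Big(\frac Ln\Big)^2 .$$
Parts (a) and (b) give the matching lower bounds.

*Part (d).* For nonincreasing $\tau$, we have $T=\min\{\sigma^2,\sum_j\min(\varepsilon,\tau_j)\}$. By (6), $T\le13R^*$, and Theorem 1 completes the proof. ∎
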